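# A Short Proof of the Greedy Guarantee for Social Ad Sequencing

Claude

*Autonomous unpublished manuscript*

## Abstract

In social ad sequencing, a platform shows a list of ads to each arriving user, and the ads she shares spread by independent cascades. Tang (2018) showed that the greedy policy, given exact marginal values, is $\alpha/(\alpha+1)$-competitive under partial feedback. Here $\alpha$ is a lower bound on the probability, given the current observation, that earlier cascades will reach nobody new. We give a short, self-contained proof of this theorem that uses neither adaptive submodularity nor matroids. It also yields Tang's two ratios of $1/2$, for the non-adaptive and full-feedback settings. If the platform additionally observes all earlier scans and all activation attempts made so far, we improve the ratio to $1/(2+\ln(1/\alpha))$.

## Introduction

An ad that is shared on a social network earns revenue from everyone it reaches. The best ads for a new user therefore depend on how far earlier ads have spread, and the platform may have to decide while they are still spreading. Tang (2018) formulated this problem and analyzed a greedy policy with no feedback, full feedback and partial feedback. His main theorem is the partial-feedback ratio $\alpha/(\alpha+1)$, which includes full feedback as the case $\alpha=1$.

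The original proof has several layers. It extends the objective to sets of sequences and proves that the extension is adaptive submodular, using the corresponding result for influence spread (Golovin and Krause 2011b). It then compares a pessimistic realization with every other realization by a case analysis. It concludes along the lines of the adaptive greedy theorem for matroids (Golovin and Krause 2011a).

We avoid these layers by never comparing two conditional distributions. All that matters about the past is the set of nodes that earlier cascades will eventually cover. The value of a new sequence is its value in the graph with this set deleted, and deleting more nodes can only lower it. Our contributions are as follows.

- We prove the ratio $\alpha/(\alpha+1)$ from first principles (Theorem 3). The benchmark may know the set of arriving users, choose their order adaptively and receive full feedback.
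- We obtain the ratio $1/2$ against fixed allocations (Theorem 1), and against adaptive policies when greedy has full feedback (Theorem 2), from the same inequality.
- When all earlier scans and all attempts made so far are observed, we improve the ratio to $1/(2+\ln(1/\alpha))$ (Theorem 4). This extension is not needed for Theorem 3.

As in the original analysis, all results assume that the greedy policy is given exact conditional marginal values.

## Related Work

The model, the algorithm and the ratios in Theorems 1–3 are due to Tang (2018). The sorting rule and dynamic program for a single user come from Aggarwal et al. (2008) and Kempe and Mahdian (2008). We reprove them for completeness.

The tools in our proof are known. Live edges were used to analyze influence by Kempe, Kleinberg, and Tardos (2003). Charging each optimal decision to the greedy decision for the same user goes back to Fisher, Nemhauser, and Wolsey (1978), and an adaptive version appears in (Tang 2020). Running one policy after another is the policy concatenation of Golovin and Krause (2011b). Deleting the activated nodes gives the residual graph used, for example, by Huang et al. (2020). De Azevedo and Hennebelle (2026) use both the independence of its edges and monotonicity under deletion to bound adaptivity gaps. Our contribution is to show that these elementary tools prove the partial-feedback theorem directly.

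Yuan and Tang (2017) and Tong and Wang (2019) study partial feedback with a budget on the seeds. The proof of Theorem 4 bounds an analogue of the regret ratio of Tong and Wang. Udwani (2024) proves a ratio of $1/2$ for online submodular problems whose actions have independent outcomes. That independence fails here, because different cascades use the same edges.

## Ad Sequencing Model and Propagation Model

### Advertisements

Let $\mathcal A$ be a finite set of ads and $U$ a finite set of users. Ad $i$ pays $r_i>0$ for each user it influences. The users of a fixed set $V\subseteq U$ arrive once each, in an arbitrary fixed order that the platform does not know.

### Ad Scanning Process

User $u$ is shown a sequence $\sigma\in\Sigma_u$, where $\Sigma_u$ consists of all sequences of at most $T\ge1$ distinct ads. She starts at the top. On reading ad $i$, she shares it with probability $q_i(u)$ and independently moves on with probability $c_i(u)$. Thus she shares an ad $i$ of $\sigma$ with probability

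$$p_u^i(\sigma)=q_i(u)\prod_{j\text{ before }i\text{ in }\sigma}c_j(u).$$

We put $p_u^i(\sigma)=0$ if $i$ is not in $\sigma$. Every scan uses fresh independent coins.

### Propagation Model

Each ad $i$ has a directed graph $G_i$ on $U$. Let $G$ be the disjoint union of these graphs. Its nodes are the pairs $(i,v)$, and $(i,v)$ has weight $r_i$. Each edge is *live* with a given probability, independently of the other edges and of the scanning coins.

When $u$ shares $i$, the node $(i,u)$ becomes a *seed*. A node is *covered* if a live path, possibly of length zero, leads to it from a seed. Cascades take time to travel, so a covered node need not have been influenced yet. The revenue is the total weight of the covered nodes.

## Problem Statement

At any point, the *record* lists the scans so far (user, sequence and outcome) and the states of all edges whose tail is covered. This is everything that full feedback would reveal. A *policy* repeatedly chooses a user and a sequence as a function of the record. Any auxiliary randomness, such as private coins or random delays, is independent of the edges and scans and is included in the record from the start.

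A policy is *feasible* if it serves each user of $V$ exactly once, possibly with the empty sequence. We write $f(\pi)$ for the expected revenue of $\pi$.

An online policy must follow the arrival order and may see only part of the record. When $u$ arrives, let

- $X_u$ be the set covered by the earlier seeds;
- $\Psi_u$ be the policy's observation, a function of the record that includes the sequences shown so far;
- $Y_u\subseteq X_u$ be the set of nodes observed to be influenced, which is determined by $\Psi_u$.

**Non-Adaptive Ad Sequencing:** $\Psi_u$ contains only the sequences shown so far. The benchmark is the best fixed allocation of sequences to $V$.

**Adaptive Ad Sequencing:** $\Psi_u$ may contain more. The benchmark is the best feasible policy. Feedback is *full* if $Y_u=X_u$ always, and *partial* in general.

## Greedy Ad Sequencing

### Algorithm Design

For a fixed set $X$ of nodes, let $d_u^i(X)$ be the expected weight of the nodes reachable from $(i,u)$ by live paths in $G-X$. It is zero if $(i,u)\in X$. Put

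$$\delta_u(\sigma,X)=\sum_{i\in\mathcal A}p_u^i(\sigma)\,d_u^i(X).$$

If $Y\subseteq X$, every path in $G-X$ is a path in $G-Y$. Hence

$$d_u^i(X)\le d_u^i(Y)\quad\text{and}\quad\delta_u(\sigma,X)\le\delta_u(\sigma,Y).\tag{1}$$

**Lemma 1.** *At any step of any policy, condition on the record and let $X$ be the covered set. Showing $\sigma$ to $u$ increases the expected revenue by $\delta_u(\sigma,X)$.*

*Proof:* Fix a value of the record, with covered set $X$. Whether this value occurs is decided by the auxiliary randomness, the earlier scanning coins and the edges with tail in $X$, since the run so far consults nothing else. The edges of $G-X$ and the coins of the new scan therefore keep their original joint distribution.

No live edge goes from $X$ to its complement, so a live path that ends outside $X$ avoids $X$ altogether. The newly covered nodes are thus exactly those reached from the new seeds in $G-X$. Summing over the disjoint graphs $G_i$ gives the claim. □

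By Lemma 1, the expected marginal revenue of $u$ sharing $i$, given the observation, is

$$\Delta_u^i=\mathbb E[d_u^i(X_u)\mid\Psi_u].$$

The greedy policy $\pi^g$ is given below. It is Algorithm 1 of (Tang 2018) in the non-adaptive setting and Algorithm 2 in the adaptive setting.

> **Algorithm 1** Greedy Ad Sequencing, on the arrival of $u$
>
> 1. Put $a_i=q_i(u)\Delta_u^i$ and $c_i=c_i(u)$.
> 2. Number the ads in non-decreasing order of $a_i/(1-c_i)$, taken to be $\infty$ if $c_i=1$.
> 3. With $M[0,t]=M[i,0]=0$, compute $M[i,t]=\max\{a_i+c_iM[i-1,t-1],\ M[i-1,t]\}$.
> 4. Show the sequence that attains $M[|\mathcal A|,T]$.

**Lemma 2.** *Algorithm 1 chooses a sequence that attains*

$$g_u:=\max_{\sigma\in\Sigma_u}\mathbb E[\delta_u(\sigma,X_u)\mid\Psi_u].$$

*Proof:* The objective is $\sum_i p_u^i(\sigma)\Delta_u^i$. Suppose ad $i$ comes immediately before ad $j>i$. Swapping them changes the objective by a non-negative multiple of $a_j(1-c_i)-a_i(1-c_j)$, which is non-negative by the numbering. So some optimal sequence has decreasing indices.

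Among such sequences with at most $t$ ads from $\{1,\dots,i\}$, each either starts with $i$ or omits it. By induction, $M[i,t]$ is their best value. □

Summing the gains over the arrivals, Lemmas 1 and 2 give

$$f(\pi^g)=\sum_{u\in V}\mathbb E[g_u].\tag{2}$$

### Performance Analysis

From now on, $X_u$, $Y_u$ and $\Psi_u$ refer to the greedy run. Let $\pi^*$ be any feasible policy. Run it on the same live edges, with independent scanning coins, and let $\sigma_u^*$ be the sequence it shows to $u$.

**Lemma 3.**

$$f(\pi^*)\le f(\pi^g)+\sum_{u\in V}\mathbb E[\delta_u(\sigma_u^*,X_u)].\tag{3}$$

*Proof:* Run $\pi^g$ to the end and then run $\pi^*$, letting it see only its own record. That record is determined by the joint record, so the combination is a policy. It covers everything that $\pi^*$ covers, so its expected revenue is at least $f(\pi^*)$.

The first phase earns $f(\pi^g)$ in expectation. Consider a step of the second phase, at which $\pi^*$ serves $u$ and the jointly covered set is $X$. By Lemma 1, its expected gain given the joint record is $\delta_u(\sigma_u^*,X)$. Since $X\supseteq X_u$, this is at most $\delta_u(\sigma_u^*,X_u)$ by (1). Sum over the steps, in which each user appears once, and take expectations. □

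It remains to compare $\delta_u(\sigma_u^*,X_u)$ with $g_u$ in each setting.

## Non-Adaptive Ad Sequencing

**Theorem 1.** *With any feedback, including none, $f(\pi^g)\ge\frac12f(\pi^*)$ for every fixed allocation $\pi^*$.*

*Proof:* Each $\sigma_u^*$ is a constant, so $\mathbb E[\delta_u(\sigma_u^*,X_u)\mid\Psi_u]\le g_u$. Apply (3) and (2). □

## Adaptive Ad Sequencing

### Adaptive Sequencing with Full Feedback

**Theorem 2.** *With full feedback, $f(\pi^g)\ge\frac12f(\pi^*)$ for every feasible policy $\pi^*$.*

*Proof:* Now $\Psi_u$ determines $X_u$, so $\delta_u(\sigma,X_u)\le g_u$ for every $\sigma$. Apply (3) and (2). □

### Adaptive Sequencing with Partial Feedback

Tang's pessimistic realization is the one in which the earlier seeds influence nobody beyond those already observed. In our notation this is the event $X_u=Y_u$. His parameter $\alpha$ satisfies

$$\Pr[X_u=Y_u\mid\Psi_u]\ge\alpha\quad\text{almost surely, for every }u\in V.\tag{4}$$

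For $\alpha=0$ the guarantee is trivial, so we take $0<\alpha\le1$.

**Theorem 3.** *If (4) holds, then $f(\pi^g)\ge\frac{\alpha}{\alpha+1}f(\pi^*)$ for every feasible policy $\pi^*$.*

*Proof:* For every $\sigma\in\Sigma_u$,

$$g_u\ \ge\ \mathbb E[\delta_u(\sigma,X_u)\mid\Psi_u]\ \ge\ \alpha\,\delta_u(\sigma,Y_u)\ \ge\ \alpha\,\delta_u(\sigma,X_u).$$

The second inequality keeps only the event $X_u=Y_u$, using $\delta_u\ge0$ and (4). The third is (1). The chain holds for all $\sigma$ simultaneously, so it holds for the random sequence $\sigma_u^*$. By (3) and (2),

$$f(\pi^*)\le f(\pi^g)+\frac1\alpha\sum_{u\in V}\mathbb E[g_u]=\Big(1+\frac1\alpha\Big)f(\pi^g).\qquad\square$$

### Adaptive Sequencing with Observed Scans

Theorem 3 allows the outcomes of earlier scans to be hidden. When they are visible, the remaining uncertainty is independent across ads, and the bound improves.

Suppose that users arrive at fixed times and that cascades advance in discrete steps, each newly influenced node trying its outgoing edges in the next step. We say that *scans and attempts are observed* if $\Psi_u$ consists of all earlier scans, with their outcomes, and the states of all edges tried so far.

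**Theorem 4.** *If scans and attempts are observed and (4) holds, then for every feasible policy $\pi^*$,*

$$f(\pi^g)\ge\frac{f(\pi^*)}{2+\ln(1/\alpha)}.$$

*Proof:* Fix $u$ and condition on $\Psi_u$ throughout this paragraph and the next two. The conditioning fixes the earlier scans and the tried edges, and leaves the untried edges independent. Let $Q_i$ be the event that $X_u$ and $Y_u$ agree on $G_i$, and let $\alpha_i$ be its probability. Since $Q_i$ depends only on the untried edges of $G_i$, these events are independent. Thus (4) gives $\prod_i\alpha_i\ge\alpha$, and

$$\sum_i(1-\alpha_i)\le\sum_i\ln(1/\alpha_i)\le\ln(1/\alpha).$$

Let $\xi_i=d_u^i(X_u)$, whose mean is $\Delta_u^i$. By (1), $\xi_i\le d_u^i(Y_u)$, with equality on $Q_i$. So $\xi_i\ge\Delta_u^i$ on $Q_i$, and $\xi_i\ge0$ always. Writing $x^+=\max\{x,0\}$, we get

$$\mathbb E(\xi_i-\Delta_u^i)^+=\mathbb E(\Delta_u^i-\xi_i)^+\le(1-\alpha_i)\Delta_u^i.$$

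Every $\sigma$ has $\sum_i p_u^i(\sigma)\Delta_u^i\le g_u$ and $p_u^i(\sigma)\le q_i(u)$. Hence

$$\max_\sigma\delta_u(\sigma,X_u)\le g_u+\sum_iq_i(u)(\xi_i-\Delta_u^i)^+.$$

Showing ad $i$ alone is allowed, so $q_i(u)\Delta_u^i\le g_u$. The right side therefore has mean at most $(1+\ln(1/\alpha))g_u$.

Now remove the conditioning and apply (3) and (2). □

Since $\ln(1/\alpha)<1/\alpha-1$ for $\alpha<1$, this ratio is then strictly better than $\alpha/(\alpha+1)$.

**Extension:** Tang (2018) also mentions budgets, under which the realized payment for ad $i$ is capped at $B_i$. Let $n_i(X)$ count the nodes of $X$ in $G_i$, and let $N$ be the number of nodes reached from $(i,u)$ by live paths in $G-X$. Redefine

$$d_u^i(X)=\mathbb E\min\{r_iN,\ (B_i-r_in_i(X))^+\}.$$

This is the marginal revenue in Lemma 1, it satisfies (1), and it depends only on the part of $X$ in $G_i$. Revenue is still monotone in the covered set. All four theorems therefore hold, with the same proofs, for the greedy policy that uses these capped values.

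## Conclusion

The greedy guarantees for social ad sequencing follow from two facts: the edges among uncovered nodes keep their original distribution, and deleting nodes cannot create paths. The algorithm is unchanged, so we refer to (Tang 2018) for its experimental evaluation. We leave open whether the logarithmic dependence in Theorem 4 is necessary, and whether it still holds when scans are hidden.
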